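# A Lifted Weiszfeld Algorithm for Approximate Global $L_q$ Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple rotation averaging asks for $n$ rotations that best agree with relative rotations measured on the edges of a graph. The $L_q$ cost with $q<2$ is more robust than least squares, but the Weiszfeld iterations used to minimize it come with no global guarantee. This paper gives a randomized polynomial-time algorithm that, for $1\le q\le 2$, on every graph and for arbitrary measurements, comes within a factor $O\big((\ln n)^{1-q/2}\min\{1/(2-q),\ln n\}\big)$ of the global minimum. A convex relaxation chooses the Weiszfeld weights, and one relaxed weighted least-squares problem is then solved and rounded. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that this factor is optimal up to a constant when $2-1/\ln\ln n\le q\le 2$, and that for each fixed $q>2$ even a factor $n^{\delta}$ is unattainable for some $\delta>0$. Under the same assumption, the fixed exponents $1<q<2$ are therefore strictly easier to approximate than least squares.

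**Index Terms**—Weiszfeld algorithm, multiple rotation averaging, $L_q$ optimization, semidefinite relaxation, hardness of approximation.

## 1 Introduction / Literature Review

This paper concerns how close an efficient algorithm can come to the global minimum in $L_q$ multiple rotation averaging. We are given a graph on $n$ nodes, with a measured rotation $R_{ij}\in\mathrm{SO}(3)$ on each edge. The task is to minimize

$$C_q(R_1,\dots,R_n)=\sum_{(i,j)\in E} d(R_{ij}R_i,R_j)^q \tag{1}$$

over $R_i\in \mathrm{SO}(3)$, where $d$ is the angle metric. Write $C_q^*$ for the minimum. An algorithm has *ratio* $\alpha$ if on every instance it returns, with probability at least $1/2$, rotations of cost at most $\alpha C_q^*$.

Aftab, Hartley and Trumpf [1], extending [17], proposed minimizing such costs for $1\le q<2$ by repeatedly weighting each squared residual with the power $q-2$ of its current size. For a single rotation, with data in a small enough ball and a suitable start, they proved convergence to the global minimum unless an iterate lands on a data point. For (1) they reported good experimental results and noted that they had no such guarantee. They also argued that the exponents strictly between 1 and 2 deserve attention, since these combine robustness with differentiability.

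We show that the intermediate exponents also have a computational advantage. The results are as follows.

| Exponent | Ratio achieved in polynomial time | Ratio that is hard to achieve |
|---|---|---|
| fixed $1\le q<2$ | $O((\ln n)^{1-q/2})$ | any constant |
| $q=2-1/\ln\ln n$ | $O(\ln\ln n)$ | $c\ln\ln n$ |
| $q=2$ | $O(\ln n)$ | $c\ln n$ |
| fixed $q>2$ | – | $n^{\delta(q)}$ |

Hardness in the first row means Unique-Games-hardness. In the other rows it assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The main contribution is the algorithm for $1<q<2$. For each such $q$ its ratio grows more slowly than at either endpoint, and this remains true if one compares the norms $C_q^{1/q}$. It needs no initial estimate and no assumption on the noise, the outliers or the spectral gap.

Earlier guarantees are mostly conditional on the data. The semidefinite relaxation of chordal least squares is exact when the noise is small [10], [27]. Wang and Singer [28] prove exact recovery for a convex relaxation of the $L_1$ cost under a random outlier model. Lerman and Shi [19] and Maunu and Lerman [21] allow adversarial outliers subject to bounds on their local frequency, and [21] also exhibits spurious fixed points of $L_1$ coordinate descent. Wilson and Bindel [29] study the local convexity of (1). Reweighted least squares is widely used in practice [8], but it is a local method.

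For arbitrary measurements, Bandeira, Singer and Spielman [6] obtain a least-squares ratio over $\mathrm{O}(d)$ that is inversely proportional to the spectral gap of the graph, and so can be polynomial in $n$. Constant ratios are known for maximizing agreement [5], but these give no ratio for minimizing disagreement. For the two-element group, problem (1) is Min UnCut whatever the value of $q$. There Agarwal, Charikar, Makarychev and Makarychev [2] achieve $O(\sqrt{\ln n})$ by the method of Arora, Rao and Vazirani [3]. We know of no earlier polylogarithmic ratio for (1) on all graphs for any $1<q<2$.

Several ideas are borrowed. One constraint of our relaxation is a scale-by-scale version of the triangle inequalities in [2], [3]. Its analysis replaces their chaining argument by Ball's notion of Markov type [4], using the martingale decomposition of Lyons and Zheng [20] as in Naor, Peres, Schramm and Sheffield [24]. Passing by duality from Markov chains to Hilbert-space maps follows [4], [23]. The rounding is related to hyperplane rounding [12] and to the averaged projections of Hardt, Kinderlehrer and Lin [14]. The hardness proof encodes linear equations in a two-dimensional complex, as Chen and Freedman [9] do for homology localization. It also uses a discrete form of the energy of a vortex [7], estimated by a maximal-function argument like that of Nguyen [25].

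## 2 Multiple Rotation Averaging and Reweighting

### 2.1 Metrics

The graph is simple and connected, with $n\ge3$ nodes and $m$ edges. A disconnected graph is treated one component at a time. Each edge $e=(i,j)$ is listed once, and $R_{ji}=R_{ij}^\top$. Its *residual* is $d_e=d(R_{ij}R_i,R_j)$.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. The metric $d$ is bi-invariant, and $\|R-S\|=2\sqrt2\sin(d(R,S)/2)$ gives

$$\tfrac{2\sqrt2}{\pi}\,d(R,S)\le\|R-S\|\le\sqrt2\,d(R,S). \tag{2}$$

For $1\le q\le2$ we put

$$\Lambda=\ln(9n),\qquad \gamma=\gamma(q,n)=\min\{1/(2-q),\ \ln n\},$$

with $\gamma=\ln n$ at $q=2$. Note that $2\le\Lambda\le3\ln n$.

### 2.2 The Weiszfeld inequality

Reweighting rests on the following fact, a form of Lemma 6.9 of [1].

**Lemma 2.1.** *Let $1\le q\le2$, $a_e>0$, $b_e\ge0$ and $\kappa>0$. If $\sum a_e^{q-2}b_e^2\le\kappa^2\sum a_e^q$, then $\sum b_e^q\le\kappa^q\sum a_e^q$.*

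*Proof:* By Hölder's inequality, $\sum b_e^q\le(\sum a_e^{q-2}b_e^2)^{q/2}(\sum a_e^q)^{1-q/2}$. □

In [1] the $a_e$ are the residuals of the current estimate, so the lemma compares the next iterate with the current one. Here a convex relaxation will supply the $a_e$, and the comparison will be with the global minimum.

### 2.3 Frames

A *frame* is a $3\times D$ matrix $U$ with $UU^\top=I$, where $D\ge 3$ is arbitrary. For positive weights $w_e$ and $3\times D$ matrices $W_1,\dots,W_n$, let

$$\mathcal E_w(W)=\sum_{e=(i,j)}w_e\,\|W_j-R_{ij}W_i\|^2 . \tag{3}$$

Minimizing $\mathcal E_w$ over frames is a semidefinite program in the Gram matrix $(W_iW_j^\top)$. It is the usual relaxation of weighted least squares [10], [27].

## 3 The Lifted Weiszfeld Algorithm

Throughout this section $1\le q\le 2$.

### 3.1 Scales

Propagate rotations along a spanning tree, and let $\eta$ be the largest resulting residual. If $\eta=0$ the problem is solved. Otherwise the measurements around some cycle, of at most $n$ edges, compose to a rotation of angle $\eta$. By the triangle inequality, every choice of rotations has a residual of at least $\eta/n$ on this cycle.

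Let $s_0$ be the largest power of two not exceeding $\eta/(nm)$. Then

$$m s_0^q\le(\eta/n)^q\le C_q^* . \tag{4}$$

The set of *scales* is $\mathcal S=\{s_0,2s_0,4s_0,\dots,2\}$.

### 3.2 The relaxation

A residual of size about $s$ should receive the weight $s^{q-2}$. Since the optimal residuals are unknown, we let each edge divide its residual among the scales. The variables are frames $U_i$ and $3\times D$ matrices $B_{e,s}$ for $e\in E$ and $s\in\mathcal S$. The problem is

$$\text{minimize}\quad\sum_e t_e,\qquad\text{where } t_e=\sum_{s\in\mathcal S}s^{q-2}\|B_{e,s}\|^2, \tag{5}$$

subject to the following constraints for each edge $e=(i,j)$:

$$U_j-R_{ij}U_i=\sum_s B_{e,s},\qquad \langle B_{e,s},B_{e,s'}\rangle=0\quad(s\ne s'), \tag{6}$$

$$s\,\|B_{e,s}U_v^\top\|\le\|B_{e,s}\|^2\qquad\text{for all nodes } v \text{ and all } s>s_0 . \tag{7}$$

For actual rotations, (7) says that a nonzero piece at scale $s$ has size at least $s$. It prevents a small residual from claiming the low weight of a large one.

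In terms of the Gram matrix of all rows of the variables, the objective, the frame conditions and (6) are linear, and (7) is a second-order cone constraint. The problem is therefore a semidefinite program. Its feasible set is compact, since (6) gives $\sum_s\|B_{e,s}\|^2\le12$.

### 3.3 Algorithm

**Algorithm 1.** *Given the measurements $R_{ij}$:*

1) **Scales:** *Compute $\mathcal S$ as in section 3.1. If $\eta=0$, return the spanning-tree solution and $L=0$.*

2) **Weights:** *Solve (5)–(7), and set*
$$\ell_e=\Lambda^{-1/2}(\Lambda t_e+s_0^q)^{1/q},\qquad w_e=\ell_e^{\,q-2},\qquad L=\tfrac14\Big(\sum_e t_e+ms_0^q\Big).$$

3) **Least squares:** *Find frames $V_1,\dots,V_n$ minimizing $\mathcal E_w$.*

4) **Rounding:** *Draw independent standard Gaussian vectors $g,g'$, shared by all nodes. Let $x_i$, $y_i$ and $z_i$ be the unit vectors along $V_ig$, $V_ig'$ and $x_i\times y_i$. Return $L$ and the rotations $\widehat R_i$ with columns $x_i,\ z_i,\ x_i\times z_i$.*

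### 3.4 Approximation theorem

**Theorem 3.2.** *There is an absolute constant $\kappa_0$ such that, for all $1\le q\le2$, all connected graphs on $n\ge3$ nodes and all measurements, Algorithm 1 returns $L\le C_q^*$ and, with probability at least $1/2$, rotations satisfying*

$$C_q(\widehat R)\le\kappa_0\,(\ln n)^{1-q/2}\,\gamma(q,n)\,L .$$

*For rational $q$ and rational measurement matrices it can be implemented in time polynomial in the input length.*

The proof is in section 5. The inequality can be checked from the output, and repeating step 4 makes the failure probability exponentially small.

## 4 Limits of Approximation on $\mathrm{SO}(3)$

The factor $\gamma$ cannot be removed, and the range $q\le2$ cannot be enlarged.

**Theorem 4.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1) *There is an absolute constant $c>0$ such that, for any exponent $q\in[3/2,2]$, fixed or depending on $n$, no randomized polynomial-time algorithm for (1) has ratio $c\,\gamma(q,n)$.*
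2) *For each fixed $q>2$ there is $\delta>0$ such that no randomized polynomial-time algorithm for (1) has ratio $n^\delta$.*

The proof is in section 6. If $2-1/\ln\ln n\le q\le2$, then $(\ln n)^{1-q/2}<2$. In this range the two theorems determine the best possible ratio to be $\Theta(\gamma)$.

For the other factor in Theorem 3.2 we have weaker evidence.

**Proposition 4.4.** *Let $q\ge1$. An algorithm for (1) with ratio $\alpha$ yields an algorithm that, given a graph in which some cut misses only a fraction $\varepsilon$ of the edges, finds with constant probability a cut missing a fraction $O((\alpha\varepsilon)^{1/q})$.*

*Proof:* Give every edge the measurement $J=\operatorname{diag}(-1,-1,1)$. Assigning $I$ and $J$ to the two sides of the cut shows that $C_q^*\le\pi^q\varepsilon m$.

Given any rotations, let $r_i$ be the first row of $R_i$. The angle between $-r_i$ and $r_j$ is at most $d_e$. A random plane through the origin therefore fails to separate $r_i$ from $r_j$ with probability at most $d_e/\pi$. The expected fraction of missed edges is at most $\sum d_e/(\pi m)\le(C_q/m)^{1/q}/\pi$, and Markov's inequality finishes the proof. □

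For small constant $\varepsilon$, it is Unique-Games-hard to miss a fraction less than $c'\sqrt\varepsilon$ of the edges, where $c'>0$ is absolute [18], [22]. Hence every constant ratio is Unique-Games-hard for fixed $1\le q<2$.

Moreover, at $\varepsilon=1/\ln n$ both [12] and [2] guarantee a fraction $O((\ln n)^{-1/2})$. A ratio $o((\ln n)^{1-q/2})$ for any one fixed $q<2$ would improve on both.

## 5 Proof of the Approximation Theorem

We argue in exact arithmetic. Finite precision is treated in appendix A.2.

**Outline 1.** *The proof of Theorem 3.2 has five steps, one in each subsection.*

1) *The relaxation gives a lower bound on $C_q^*$.*
2) *Each relaxed residual is the sum of a short part and a part nearly orthogonal to every frame.*
3) *Averaging along a random walk produces frames in which the second part is no longer costly.*
4) *Rounding frames to rotations loses a factor $O(\gamma)$.*
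5) *The Weiszfeld inequality joins these estimates.*

### 5.1 The lower bound

**Lemma 5.5.** *We have $L\le C_q^*$ and $\sum_e\ell_e^q\le4\Lambda^{1-q/2}L$.*

*Proof:* Take optimal rotations $R_i$ as the frames, and let $r_e=\|R_j-R_{ij}R_i\|<4$. Let $s$ be the largest scale not exceeding $r_e$, or $s_0$ if there is none. In either case $s>r_e/2$. Put $B_{e,s}=R_j-R_{ij}R_i$, and set the other pieces of $e$ to zero.

Then (6) holds, and (7) reduces to $sr_e\le r_e^2$ for $s>s_0$, which is true. By (2), the edge contributes
$$s^{q-2}r_e^2\le2^{2-q}r_e^q\le2^{2-q/2}d_e^q\le3d_e^q .$$
So the optimal value of (5) is at most $3C_q^*$, and (4) gives $L\le C_q^*$.

The second claim follows by summing $\ell_e^q=\Lambda^{-q/2}(\Lambda t_e+s_0^q)\le\Lambda^{1-q/2}(t_e+s_0^q)$. □

### 5.2 Splitting the residuals

**Lemma 5.6.** *For the solution found in step 2, each edge $e=(i,j)$ has a decomposition*

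$$U_j-R_{ij}U_i=A_e+B_e,\qquad \|B_e\|\le\ell_e,\qquad \max_v\|A_eU_v^\top\|\le\ell_e/\sqrt\Lambda . \tag{8}$$

*Proof:* Let $\sigma=\sqrt\Lambda\,\ell_e$, so that $\sigma\ge s_0$ and $t_e\le\sigma^q/\Lambda$. Let $B_e$ be the sum of the pieces with $s\le\sigma$, and $A_e$ the sum of the others. By orthogonality and $q\le2$,
$$\|B_e\|^2=\sum_{s\le\sigma}\|B_{e,s}\|^2\le\sigma^{2-q}t_e\le\sigma^2/\Lambda=\ell_e^2 .$$
By (7) and $q\ge1$,
$$\|A_eU_v^\top\|\le\sum_{s>\sigma}s^{-1}\|B_{e,s}\|^2\le\sigma^{1-q}t_e\le\sigma/\Lambda=\ell_e/\sqrt\Lambda .\qquad□$$

### 5.3 Smoothing the frames

The norm of $A_e$ may be far larger than $\ell_e$, so the frames $U_i$ cannot be rounded directly. The next theorem is the central step.

**Theorem 5.7.** *Suppose that frames $U_1,\dots,U_n$ and positive numbers $\ell_e$ satisfy (8). Then for any positive weights $w_e$ there are frames $V_1,\dots,V_n$ with*
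$$\mathcal E_w(V)\le280^2\sum_e w_e\ell_e^2 .$$

We need the Markov type inequality of [24], in a form for antisymmetric increments. A proof is included in appendix A.1.

**Lemma 5.8.** *Let $X_0,\dots,X_K$ be a stationary reversible Markov chain, and let $p\ge2$. Let $\omega$ be a bounded function of pairs of states, with values in $\mathbb R^k$, such that $\omega(X_1,X_0)=-\omega(X_0,X_1)$ almost surely. Then*
$$\mathbb E\Big\|\sum_{t<K}\omega(X_t,X_{t+1})\Big\|_p\le3\Big((p-1)K\;\mathbb E\|\omega(X_0,X_1)\|_p^2\Big)^{1/2}.$$

*Proof of Theorem 5.7:* Put $S=\sum w_e\ell_e^2$ and $\tau=1/(280^2S)$. Fix for now a strictly positive probability vector $\mu$ on the nodes.

**Step 1. A random walk.** Choose an integer $K$ so large that $h=\tau/K$ satisfies $h\sum_{j}w_{ij}\le\mu_i/2$ for all $i$, where the sum is over neighbours and $w_{ji}=w_{ij}$. Set $p_{ij}=hw_{ij}/\mu_i$ for neighbours, and let $p_{ii}$ be the remaining probability. Put $R_{ii}=I$.

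Consider the chain on pairs $(i,H)$, with $H\in\mathrm{SO}(3)$, that moves to $(j,R_{ij}H)$ with probability $p_{ij}$. Since $\mu_ip_{ij}$ is symmetric and $R_{ji}=R_{ij}^{-1}$, the chain is reversible with respect to the product of $\mu$ and Haar measure. Let $X_t=(i_t,H_t)$ be the stationary chain, and put $Y_t=H_t^\top U_{i_t}$.

Extend (8) to reversed edges and to holding steps by $A_{ji}=-R_{ji}A_{ij}$ and $A_{ii}=0$, and likewise for $B$. The identity and bounds in (8) persist. Since $H_t^\top=H_{t+1}^\top R_{i_ti_{t+1}}$, we obtain

$$Y_K-Y_0=\bar A+\bar B,\qquad \bar A=\sum_{t<K}H_{t+1}^\top A_{i_ti_{t+1}},\qquad \bar B=\sum_{t<K}H_{t+1}^\top B_{i_ti_{t+1}} .$$

Each summand changes sign when its step is reversed, because $H^\top A_{ji}=-(R_{ij}H)^\top A_{ij}$, and similarly for $B$.

**Step 2. The transported frame moves little.** A given step traverses the edge $e$, in one direction or the other, with probability $2hw_e$. Lemma 5.8 with $p=2$ gives
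$$\mathbb E\|\bar B\|\le3\sqrt{2\tau S}.$$

For a $3\times D$ matrix $M$, let $T(M)\in\mathbb R^{9n}$ list the entries of all the matrices $MU_v^\top$. For $p=\Lambda$ we have $\|\cdot\|_\infty\le\|\cdot\|_p\le\mathrm e\|\cdot\|_\infty$ on $\mathbb R^{9n}$. By (8), a summand of $\bar A$ on the edge $e$ has image under $T$ of $p$-norm at most $\mathrm e\,\ell_e/\sqrt\Lambda$. This $\sqrt\Lambda$ cancels the factor $\sqrt{p-1}$ in Lemma 5.8, so
$$\mathbb E\|T(\bar A)\|_\infty\le3\mathrm e\sqrt{2\tau S}.$$

The absolute values of the entries of a rotation sum to at most $3\sqrt3$. Hence, for every $t$,
$$|\langle\bar A,Y_t\rangle|=|\langle\bar AU_{i_t}^\top,H_t^\top\rangle|\le3\sqrt3\,\|T(\bar A)\|_\infty .$$
Also $\|Y_K-Y_0\|\le2\sqrt3$. Expanding $\|Y_K-Y_0\|^2=\langle\bar A+\bar B,Y_K-Y_0\rangle$ now gives

$$\mathbb E\|Y_K-Y_0\|^2\le(18\mathrm e+6)\sqrt{6\tau S}\le140\sqrt{\tau S}=\tfrac12 . \tag{9}$$

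**Step 3. Averaging.** On $n$-tuples of $3\times D$ matrices, define
$$(PW)_i=\sum_jp_{ij}R_{ji}W_j,\qquad\langle W,W'\rangle_\mu=\sum_i\mu_i\langle W_i,W_i'\rangle .$$
The operator $P$ is self-adjoint, and
$$0\le\langle W,(I-P)W\rangle_\mu=h\,\mathcal E_w(W)\le\|W\|_\mu^2$$
by the choice of $h$. Thus its spectrum lies in $[0,1]$. Since $\mathbb E[Y_K\mid X_0]=H_0^\top(P^KU)_{i_0}$, the left side of (9) equals $2\langle U,(I-P^K)U\rangle_\mu$.

For $\lambda\in[0,1]$ we have $K(1-\lambda)\lambda^K\le1-\lambda^K$, and therefore
$$(1-\lambda^K)^2+K(1-\lambda)\lambda^{2K}\le1-\lambda^K .$$
Applying this to the eigenvalues of $P$, we find that $W=P^KU$ satisfies

$$\sum_i\mu_i\|W_i-U_i\|^2+\tau\,\mathcal E_w(W)\le\langle U,(I-P^K)U\rangle_\mu\le\tfrac14 . \tag{10}$$

Each $W_i$ is an average of frames, so $\|W_i\|\le\sqrt3$.

**Step 4. Removing $\mu$.** The left side of (10) is convex in $W$ and affine in $\mu$, and $\tau$ does not depend on $\mu$. Its minimum over the compact convex set $\{W:\|W_i\|\le\sqrt3\text{ for all }i\}$ is continuous in $\mu$. That minimum is therefore at most $1/4$ for all probability vectors $\mu$. By the minimax theorem, a single $W$ satisfies
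$$\max_i\|W_i-U_i\|^2+\tau\,\mathcal E_w(W)\le\tfrac14 .$$

The three singular values of each $W_i$ are then at least $1/2$. Let $\Pi$ be the nearest-point projection onto the convex set of matrices of operator norm at most $1/2$. It truncates singular values at $1/2$, is 1-Lipschitz, and commutes with left multiplication by rotations. So $V_i=2\Pi(W_i)$ is a frame, and $\mathcal E_w(V)\le4\mathcal E_w(W)\le1/\tau=280^2S$. □

### 5.4 Rounding

**Lemma 5.9.** *Let $V_i$ be any frames and put $\varepsilon_e=\|V_j-R_{ij}V_i\|$. With probability at least $1/2$, step 4 returns rotations with $C_q(\widehat R)\le16\cdot36^q\,\gamma\sum_e\varepsilon_e^q$.*

*Proof:* Fix an edge, and write $V=V_j$, $V'=R_{ij}V_i$ and $\varepsilon=\varepsilon_e$. Rounding commutes with rotations, so $V'$ is rounded to $R_{ij}\widehat R_i$. Let $x,y,z$ and $x',y',z'$ be the unit vectors obtained from $V$ and $V'$. They are defined almost surely. Put $u_j=|x\times y|$.

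The vector $Vg$ is standard Gaussian in $\mathbb R^3$. The vector $\xi=(V'-V)(I-V^\top V)g$ is independent of it, and $\mathbb E|\xi|^2\le\varepsilon^2$. We have $|V'g-Vg|\le\varepsilon|Vg|+|\xi|$. The elementary inequality

$$\Big|\frac a{|a|}-\frac b{|b|}\Big|\le\frac{2|a-b|}{|a|} \tag{11}$$

gives $|x-x'|\le2\zeta_1$, where $\zeta_1=\varepsilon+|\xi|/|Vg|$. The variable $\zeta_1$ is independent of the direction $x$. Since $\mathbb E|Vg|^{-2}=1$, we have $(\mathbb E\zeta_1^2)^{1/2}\le2\varepsilon$.

Define $\zeta_2$ in the same way from $g'$. Then $\zeta=\zeta_1+\zeta_2$ is independent of $(x,y)$, and $\mathbb E\zeta^q\le(4\varepsilon)^q$.

Now $|x\times y-x'\times y'|\le2\zeta$. By (11), the three columns of the two rotations differ by at most $2\zeta$, $4\zeta/u_j$ and $6\zeta/u_j$. With (2) this gives $d_e\le9\zeta/u_j$.

The vectors $x,y$ are independent and uniform on the sphere, so $\Pr(u_j<r)=1-\sqrt{1-r^2}\le r^2$ for $0\le r\le1$. Let $G_j$ be the event $u_j^2\ge1/(4n)$. Integrating the tail bound, and using $u_j^{-q}\le u_j^{-2}$ for the second estimate, gives
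$$\mathbb E\big[u_j^{-q}\mathbf 1_{G_j}\big]\le\min\Big\{\frac2{2-q},\ 1+\ln(4n)\Big\}\le4\gamma .$$
By independence, $\mathbb E[d_e^q\mathbf 1_{G_j}]\le4\gamma(36\varepsilon_e)^q$.

With probability at least $3/4$, all the events $G_j$ occur. By Markov's inequality, with probability at least $3/4$ the sum of the $d_e^q\mathbf 1_{G_j}$ is at most $16\gamma\sum(36\varepsilon_e)^q$. Both hold with probability at least $1/2$. □

### 5.5 Completion of the proof

With $w_e=\ell_e^{q-2}$, Lemma 5.6 and Theorem 5.7 show that the minimizing frames of step 3 satisfy
$$\sum_e\ell_e^{q-2}\varepsilon_e^2\le280^2\sum_e\ell_e^q .$$
Lemma 2.1 gives $\sum\varepsilon_e^q\le280^q\sum\ell_e^q$. By Lemmas 5.5 and 5.9, we have $L\le C_q^*$ and, with probability at least $1/2$,

$$C_q(\widehat R)\le64\cdot10080^q\,\gamma\,\Lambda^{1-q/2}L . \tag{12}$$

Since $\Lambda\le3\ln n$, this proves Theorem 3.2. □

## 6 Proof of the Hardness Theorem

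A *system* is a list of $M$ linear equations over $\mathrm{GF}(2)$, each in at most three variables. Let $\operatorname{viol}(a)$ count the equations violated by an assignment $a$, and let $\operatorname{viol}^*$ be its minimum. For a power of two $N\ge4$, put
$$\Phi=\sum_{s\in\{1,2,4,\dots,N/2\}}s^{2-q}\ \ge 1 .$$
In this section, $\lesssim$ hides constants that depend only on an upper bound for $q$.

**Theorem 6.10.** *From a system and $N$ one can construct, in time polynomial in $M$ and $N$, an instance of (1) with $O(MN^2)$ nodes such that, for every $q\ge3/2$:*

1) $C_q^*\lesssim MN^{2-q}+\Phi\operatorname{viol}^*$;
2) *from any rotations $R$ one can compute in polynomial time an assignment $a$ with $\Phi\operatorname{viol}(a)\lesssim C_q(R)$.*

The idea is that loops in $\mathrm{SO}(3)$ fall into two homotopy classes, so a cycle of the graph can store a bit. A square bounded by such cycles can be filled in smoothly only when a parity condition holds.

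### 6.1 Construction

Let $J(\theta)$ be the rotation through $\theta$ about the third axis. Take a base node $o$. For each variable, take a cycle of $N$ edges through $o$, with identity measurements.

For each equation, with right-hand side $b\in\{0,1\}$, take the square grid $\{0,\dots,N\}^2$. The horizontal edge from $(x,y)$ to $(x+1,y)$ has angle $\theta_e=2\pi by/N^2$, and vertical edges have angle zero. The measurement on $e$ is $J(\theta_e)$.

Identify the left, bottom and right sides with the cycles of the variables in the equation, collapsing any unused side to $o$. Tie the top side to $o$ by the rule
$$R_{(x,N)}=J(2\pi bx/N)\,R_o .$$
All four corners then carry $R_o$, and the top edges have zero residual. To realize the rule in a graph, delete the top edges. For $0<x<N$, redirect the edge entering $(x,N)$ from below to $o$, with measurement $J(-2\pi bx/N)$. Residuals are unchanged, so we continue to argue on the full grid.

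Give the square the cost
$$F=\sum_{e\text{ interior}}d_e^q+N\sum_{e\text{ on the boundary}}d_e^q ,$$
and add these costs over all squares. To obtain a simple unweighted graph, discard collapsed edges and replace each other edge, once for each unit of its weight, by a two-edge path through a new node. Put the measurement on one half and the identity on the other. By the triangle inequality and convexity, the least cost of such a path is $2^{1-q}d_e^q$, attained at a midpoint. It therefore suffices to prove both claims for the sum of the costs $F$.

### 6.2 From assignments to rotations

Given $a$, set $R_o=I$ and place $J(2\pi a_vt/N)$ at position $t$ of the cycle of $v$. The boundary values of a square are then samples of a loop $f:\partial[0,1]^2\to\mathrm{SO}(3)$. On each side, $f$ makes zero or one full turn at constant speed, so there are at most 16 such loops. The total number of turns is even exactly when the equation is satisfied. In all cases the boundary edges contribute $\lesssim N^{2-q}$ to $F$.

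If the number of turns is even, $f$ is contractible, because $\pi_1(\mathrm{SO}(3))=\mathbb Z/2$. It then has a Lipschitz extension to the square, with an absolute Lipschitz constant since only finitely many loops occur. Sample this extension on the grid. As $|\theta_e|\le2\pi/N$, all residuals are $\lesssim1/N$, and $F\lesssim N^{2-q}$.

If the number is odd, extend $f$ to be constant along rays from the centre, with any value at the centre. An edge at distance $r$ from the centre, in grid units, has residual $\lesssim1/(1+r)$. Hence
$$F\lesssim N^{2-q}+\sum_{r=0}^N(1+r)^{1-q}\lesssim\Phi .$$
Summing over the squares proves claim 1.

### 6.3 From rotations to assignments

**Signs.** Choose a unit quaternion $r_z$ representing the rotation at each node $z$. Let $\rho(\theta)=\cos(\theta/2)+\mathbf k\sin(\theta/2)$, which represents $J(\theta)$. For an edge $e=(z,z')$, choose $\chi_e\in\{\pm1\}$ so that the spherical distance from $\chi_e\rho(\theta_e)r_z$ to $r_{z'}$ is $d_e/2$. Identified nodes and edges receive the same choices. Reversing an edge preserves its sign and negates its angle.

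For a closed walk $\Gamma$, let $\chi(\Gamma)$ be the product of its signs and $\theta(\Gamma)$ the sum of its angles. The triangle inequality on the unit quaternions gives

$$\operatorname{dist}\big(\chi(\Gamma)\rho(\theta(\Gamma)),\,1\big)\le\tfrac12\sum_{e\in\Gamma}d_e . \tag{13}$$

Define $a_v$ by letting $(-1)^{a_v}$ be the sign of the cycle of $v$. By (13), a collapsed side has sign $+1$. The top side has total angle $2\pi b$ and zero residuals, so it has sign $(-1)^b$. Thus the boundary of the square of a violated equation has sign $-1$. We show that every such square has $F\ge\Phi/25$, which proves claim 2.

**A long segment at every scale.** Call a horizontal or vertical segment of the grid *long* if its residuals sum to at least 1. Take $s\in\{1,2,4,\dots,N/2\}$ and an offset $(x_0,y_0)\in\{0,\dots,s-1\}^2$. Cut the square along the lines $x\equiv x_0$ and $y\equiv y_0\pmod s$.

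The signs of the boundaries of the resulting rectangles multiply to $-1$, so some rectangle $Q$ has $\chi(\partial Q)=-1$. Also
$$|\theta(\partial Q)|=2\pi b\operatorname{area}(Q)/N^2\le\pi/2 .$$
By (13), the residuals on $\partial Q$ sum to at least $3\pi/2>4$. Hence some side of $Q$ is long, and it has at most $s$ edges.

**Large scales.** Let $s_*$ be the least of these values of $s$ for which the boundary of the square contains a long segment of at most $s$ edges. Put $s_*=N$ if there is none. If $s_*<N$, Hölder's inequality on that segment gives

$$F\ge Ns_*^{1-q}\ge\sum_{s_*\le s\le N/2}s^{2-q}. \tag{14}$$

Here and below, sums run over powers of two.

**Small scales.** For a grid point $z$, let $\mathcal M(z)$ be the largest mean residual of a segment with an endpoint at $z$. For $s<s_*$, the long side found above does not lie in the boundary. Since its length is at most $N/2$, one of its endpoints is an interior point $z\equiv(x_0,y_0)\pmod s$, and $\mathcal M(z)\ge1/s$.

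Different offsets give different points, so at least $s^2$ points satisfy $\mathcal M(z)\ge1/s$. Consequently
$$\sum_{s<s_*}s^{2-q}\le\sum_z\ \sum_{s:\,s\mathcal M(z)\ge1}s^{-q}\le2\sum_z\mathcal M(z)^q .$$

The Hardy–Littlewood maximal theorem [15] states that passing from a nonnegative sequence to its one-sided maximal averages multiplies the sum of $q$-th powers by at most $(q/(q-1))^q$. This is less than 6 for $q\ge3/2$. Applying it in both directions along every row and column gives $\sum_z\mathcal M(z)^q\le12F$. Together with (14), this yields $\Phi\le25F$ and proves Theorem 6.10. □

### 6.4 Proof of Theorem 4.3

We use two known results.

- **(H1)** [16]. Fix $k>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a system in $\nu$ variables of which a fraction $1-(\log\nu)^{-k}$ of the equations can be satisfied, finds an assignment satisfying a fraction $1/2+(\log\nu)^{-k}$.
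- **(H2)** For some constant $\beta>0$, the nearest codeword problem for binary linear codes of length $l$ is NP-hard to approximate within $l^\beta$. This is due to OpenAI (2026 report, Chapter 7, Corollary 15, with $\beta=1/200$). We take the statement from Gao [11].

In (H1) we may replace the system by $M=\nu^2$ equations sampled from it at random. By Hoeffding's inequality and a union bound, with high probability this changes the satisfied fraction of every assignment by at most $\nu^{-1/2}$.

*Part 1.* Use (H1) with $k=1$, and choose $\nu\le N<2\nu$. Then $n=O(\nu^4)$, so $\gamma\le\ln n\lesssim\log\nu$ and $\operatorname{viol}^*\lesssim M/\gamma$. Moreover
$$\frac{\Phi}{N^{2-q}}=\sum_{j=1}^{\log_2N}2^{-j(2-q)}\ge\frac12\min\Big\{\Big\lfloor\frac1{2-q}\Big\rfloor,\ \log_2N\Big\}\gtrsim\gamma .$$
By Theorem 6.10, $C_q^*\lesssim\Phi M/\gamma$, and an algorithm with ratio $c\gamma$ yields an assignment with $\operatorname{viol}(a)\lesssim cM$. For a small absolute constant $c$ this is at most $M/4$, contradicting (H1). The construction does not involve $q$, so $q$ may depend on $n$.

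*Part 2.* Finding a nearest codeword means violating as few as possible of $l$ linear equations in at most $l$ variables. Split each equation into a chain of equations in at most three variables, using new variables for its partial sums. A violated original equation forces a violation in its chain, and the new variables can always be chosen to cause just that one. This gives a system with $M\le l^2$ and the same optimum.

Gaussian elimination handles the case $\operatorname{viol}^*=0$. Otherwise take $N\ge M^{1/(q-2)}$, of polynomial size. Then $MN^{2-q}\le1\le\Phi\operatorname{viol}^*$, so Theorem 6.10 turns ratio $\alpha$ for (1) into ratio $O(\alpha)$ for the nearest codeword problem. Since $n$ is polynomial in $l$, (H2) excludes $\alpha=n^\delta$ for small $\delta>0$. □

Without (H2), the same choice of $N$ together with (H1) still excludes every fixed power of $\ln n$ for $q>2$.

## 7 Remarks and Extensions

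### 7.1 Error with respect to ground truth

Let $R^\circ$ be the true rotations, and suppose that $C_q(\widehat R)\le\alpha C_q^*$. By bi-invariance and Minkowski's inequality,
$$\Big(\sum_{(i,j)\in E}d\big(\widehat R_j\widehat R_i^\top,\,R_j^\circ R_i^{\circ\top}\big)^q\Big)^{1/q}\le(1+\alpha^{1/q})\,C_q(R^\circ)^{1/q}.$$
For fixed $1\le q<2$, a successful run of Algorithm 1 therefore returns consistent relative rotations whose $L_q$ error on the edges is $O((\ln n)^{1/q-1/2})$ times that of the measurements. This holds wherever the outliers lie.

### 7.2 The role of $q=2$

The upper and lower bounds meet at the same integral, $\int r^{1-q}\,dr$ near $r=0$. In Lemma 5.9 it appears because two vectors in $\mathbb R^3$ are parallel on a set of codimension two. In section 6 it is the energy of a point defect in a square. The integral converges for $q<2$, diverges logarithmically at $q=2$, and diverges as a power for $q>2$.

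### 7.3 Limitations

For fixed $q<2$ we have not proved that the exponent $1-q/2$ is optimal. Proposition 4.4 shows only what an improvement would imply.

The constant in (12) is large, the relaxation has about $mn|\mathcal S|$ cone constraints, and we report no experiments. In its present form Algorithm 1 is a complexity result and does not compete in speed with the sweeps of [1].

## 8 Conclusion

One Weiszfeld step, taken over frames and with weights chosen by a convex relaxation, approximates the global minimum of $L_q$ multiple rotation averaging within $O((\ln n)^{1-q/2})$ for each fixed $1\le q<2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, least squares requires a ratio of order $\ln n$, and each fixed $q>2$ requires a power of $n$. The range $1\le q<2$, chosen in [1] for its robustness, thus contains exactly those fixed exponents $q\ge1$ that admit a sublogarithmic ratio.

## Appendix A

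### A.1 Sums along reversible chains: Proof of Lemma 5.8

The argument is that of [20], [24]. For $p\ge2$, martingale differences $\xi_t$ in $\mathbb R^k$ satisfy [26]

$$\mathbb E\Big\|\sum_t\xi_t\Big\|_p^2\le(p-1)\sum_t\mathbb E\|\xi_t\|_p^2 . \tag{15}$$

Write $|\!|\!|Z|\!|\!|=(\mathbb E\|Z\|_p^2)^{1/2}$ and $a=|\!|\!|\omega(X_0,X_1)|\!|\!|$. Let $f(x)=\mathbb E[\omega(X_0,X_1)\mid X_0=x]$, so that $|\!|\!|f(X_t)|\!|\!|\le a$. Put
$$\xi_t=\omega(X_t,X_{t+1})-f(X_t),\qquad\xi_t'=\omega(X_{t+1},X_t)-f(X_{t+1}).$$
The $\xi_t$ are martingale differences. By reversibility, so are the $\xi_t'$ taken in reverse order. Each has norm at most $2a$. Antisymmetry and telescoping give
$$2\sum_{t<K}\omega(X_t,X_{t+1})=\sum_{t<K}\xi_t-\sum_{t<K}\xi_t'+f(X_0)-f(X_K).$$
By (15), the right side has norm at most $4a\sqrt{(p-1)K}+2a\le6a\sqrt{(p-1)K}$. □

### A.2 Finite precision

**The algorithm.** For rational measurements, $\log(1/s_0)$ is polynomial in the input length, and hence so is $|\mathcal S|$. Both semidefinite programs have bounded feasible sets and a known feasible point. The ellipsoid method [13] therefore finds positive semidefinite Gram matrices that meet the constraints and the optimal values to within $\delta$, in time polynomial in the input length and $\log(1/\delta)$.

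Take $\delta$ to be a sufficiently high fixed power of $s_0/n$. Orthonormalize the rows of each $U_i$, and add the resulting defect in (6) to $B_e$. The bounds in (8) change by at most $\sqrt\delta$ times a polynomial in $n/s_0$. Since $\ell_e\ge s_0/\sqrt\Lambda$, they hold with $2\ell_e$ in place of $\ell_e$. The error in step 3 is likewise negligible compared with $\sum\ell_e^q$, and subtracting $\delta$ from $L$ keeps it a lower bound.

In step 4, the quantities used as divisors are at least inverse-polynomial in $n$ with high probability. Polynomially many bits thus suffice to produce rational rotations within $s_0$ of the exact ones. This changes $C_q^{1/q}$ by at most $2(ms_0^q)^{1/q}=O(L^{1/q})$. These errors affect only $\kappa_0$, and repeating step 4 restores the success probability.

**The reduction.** Replace each measurement by a rational rotation within angle $\delta$ of it. This changes $C_q^{1/q}$ by at most $\delta m^{1/q}$ for every choice of rotations. Take $\delta$ to be a sufficiently small inverse polynomial in $MN$. The error in claim 1 of Theorem 6.10 is then absorbed by $MN^{2-q}$. The error in claim 2 is absorbed because $\Phi\operatorname{viol}(a)$ is either zero or at least 1.
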